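# DISTRIBUTED ESTIMATION WITH NOISES CORRELATED IN SPACE AND TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential estimation of a static parameter over a network whose Gaussian noises are correlated across nodes and over time. The noises are stationary and Markov with respect to the network. Their spectral density is known and is bounded above and away from zero, but no smoothness or mixing is required. We give an algorithm in which every node converges with probability one and asymptotically attains the centralized Cramér-Rao bound. The nodes store their past data, and the number of scalars per message depends on neither time nor network size. The observation matrices are deterministic with vanishing leverage. For bounded matrices, this is exactly the condition for a consistent estimator to exist. A simpler version, which uses only neighborhood information, attains the bound for all such matrices if and only if the noise is strongly mixing. When the spectral density and its inverse are merely integrable, which allows long memory, another scheme asymptotically attains at time $t$ the bound of time $t-o(t)$.

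***Index Terms*—** Distributed estimation, temporal correlation, Cramér-Rao bound, strong mixing

## 1. INTRODUCTION

A basic question about a sensor network is whether nodes that exchange short messages can estimate as well as a fusion center. Averaging sufficient statistics while the data arrive is one way to do so [1, 2], and consensus-plus-innovations recursions are another [3]. Weng and Djurić [4] treated noises that are white in time and form a Gaussian Markov field on the network. Their main theorem states that the distributed and centralized estimates merge when the data are bounded and the observation matrices are bounded and do not degenerate. They later showed that the ratio of the variances tends to one [5]. Temporal correlation, convergence rates, and the use of local covariances were left open in [4]. For martingale difference noises, Xie, Zhang and Guo [6] proved strong consistency when the smallest eigenvalue of the Gram matrix outgrows the logarithm of its trace. They note an extension to ARMAX models, and [7] treats growing dimension. These two works allow feedback in the regressors, which we do not, but they do not establish efficiency.

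Here we allow the noise to be correlated in time. Theorem 1 gives almost sure convergence and efficiency for every known Markov spectral density that is bounded above and away from zero. For bounded deterministic observation matrices, it needs only that the smallest Gram eigenvalue diverge, however slowly. Theorem 2 determines exactly when the direct extension of [4] is efficient, and Theorem 3 treats long memory. To our knowledge, these are the first distributed efficiency results for such noises.

The difficulty is that the precision matrix of a finite record need not be sparse on the network. It differs from the sparse Whittle matrix [8] by a boundary term, which without mixing can be as large as the information itself. We show that a thin random sample of the observation matrices is enough to recover this term.

We build on several centralized results. Efficient regression by spectral weighting is classical for continuous spectra and regressors with limiting autocorrelations [9]. The boundary term and its low-rank structure are studied in [10, 11]. The link between mixing and compact Hankel operators goes back to [12]. Strong consistency of ordinary least squares under the eigenvalue condition alone is proved in [13, 14].

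Section 2 states the model and Section 3 the algorithm. Section 4 contains the theorems and proofs, Section 5 gives examples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm; $\|\cdot\|_F$ is the Frobenius norm; $\preceq$ is the semidefinite order; $\operatorname{sym}A=(A+A^\top)/2$; and $\mathcal N_i$ consists of node $i$ and its neighbors.

## 2. PROBLEM FORMULATION

Consider a connected undirected graph with $N$ nodes. In slot $t\ge1$, node $i$ observes
$$y_{i,t}=H_{i,t}\theta+w_{i,t},\tag{1}$$
where $\theta\in\mathbb R^L$ and $H_{i,t}\in\mathbb R^{M\times L}$ is deterministic. Stacking over nodes gives $y_t,H_t,w_t$. Stacking these over slots $1,\dots,t$ gives $\mathbf y_t,\mathbf H_t,\mathbf w_t$.

The process $(w_t)_{t\in\mathbb Z}$ is zero mean, stationary and Gaussian, with
$$\mathrm E[w_sw_u^\top]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(s-u)\omega}f(\omega)\,d\omega .$$
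We impose the Markov property for time series [15]:
$$[f(\omega)^{-1}]_{i,j}=0\quad\text{for }j\notin\mathcal N_i\text{ and almost all }\omega.\tag{2}$$
Except in Theorem 3, we also assume
$$I\preceq f(\omega)\preceq\kappa I\quad\text{for almost all }\omega.\tag{3}$$
The value one in the lower bound is a choice of units. A constant $f$ gives the noise model of [4].

Let $\Sigma$ be the covariance operator of the whole process on $\ell^2(\mathbb Z;\mathbb R^{NM})$, and let $K=\Sigma^{-1}$. Then $\kappa^{-1}I\preceq K\preceq I$. The $(s,u)$ block of $K$ is the Fourier coefficient $K(s-u)$ of $f^{-1}$. These coefficients are square summable, satisfy $K(-k)=K(k)^\top$, and have the zero pattern (2).

Let $P_t$ project onto slots $1,\dots,t$, with $P_t=0$ for $t\le0$. The projections $P_{>r}$ and $P_{\le r}$ are defined similarly, and $J_j$ projects onto the coordinates of node $j$. Finite vectors and matrices are extended by zeros. Put
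$$\Sigma_t=P_t\Sigma P_t,\qquad K_t=P_tKP_t,\qquad R_t=K_t-\Sigma_t^{-1},$$
where $\Sigma_t$ is inverted on the range of $P_t$. The centralized estimator and the Fisher information are
$$\tilde\theta_t=F_t^{-1}\mathbf H_t^\top\Sigma_t^{-1}\mathbf y_t,\qquad F_t=\mathbf H_t^\top\Sigma_t^{-1}\mathbf H_t.\tag{4}$$
The covariance of $\tilde\theta_t$ is the Cramér-Rao bound $F_t^{-1}$. We call an estimator *efficient* if, for all large $t$, it is unbiased and has covariance at most $(1+\epsilon_t)F_t^{-1}$, where $\epsilon_t\to0$.

## 3. THE PROPOSED ESTIMATION ALGORITHM

As in [4], neighbors exchange their current observation matrices. They also use a doubly stochastic matrix $Q$, supported on the graph, with $Q^k_{i,j}\to1/N$. This convergence is geometric, so
$$\mu=\max_i\sum_{k\ge0}\max_j|NQ^k_{i,j}-1|<\infty.$$
If $Q$ is symmetric with second largest eigenvalue modulus $\rho$, then $\mu\le N/(1-\rho)$.

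Given weights $W_t=P_tW_tP_t$, set $Z_{i,t}=J_iW_t\mathbf H_t$. Starting from zero, the nodes run the dynamic averaging recursions (cf. [4, 16])
$$\begin{aligned}
D_{i,t}&=\sum_{j\in\mathcal N_i}Q_{i,j}D_{j,t-1}+Z_{i,t}^\top\mathbf H_t-Z_{i,t-1}^\top\mathbf H_{t-1},\\
x_{i,t}&=\sum_{j\in\mathcal N_i}Q_{i,j}x_{j,t-1}+Z_{i,t}^\top\mathbf y_t-Z_{i,t-1}^\top\mathbf y_{t-1}.
\end{aligned}\tag{5}$$
Once node $i$ knows $Z_{i,t}$, the added terms involve only its own data.

The *basic estimator* is $\hat\theta_{i,t}=D_{i,t}^{-1}x_{i,t}$ with $W_t=K_t$. It is set to zero if $D_{i,t}$ is singular. By (2), $Z_{i,t}$ depends only on observation matrices in $\mathcal N_i$. The required noise statistics are local too. Indeed, (2) and $f^{-1}f=I$ show that the nonzero part of block row $i$ of $f^{-1}$ is block row $i$ of $(f_{\mathcal N_i,\mathcal N_i})^{-1}$, as in the static case [17]. For white noise, this is the estimator of [4].

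To correct for $R_t$, divide time into blocks of $p$ slots. In each block, every node picks one slot uniformly at random, independently of all other choices and of the noise. During the next block, its observation matrix from that slot is flooded through the network, with at most one relayed matrix per message. Any fixed $p$ that permits this may be used. Flooding the matrices one after another shows that $p=N^2$ suffices.

Let $X$ be the diagonal operator that multiplies the selected node-slot pairs by $p$ and all others by zero. This is inverse probability weighting [18], and $\mathrm EX=I$. With $\sigma(t)=p(\lfloor t/p\rfloor-1)$, every node knows $P_{\sigma(t)}X\mathbf H_t$ at time $t$. Nodes that know $f$ can therefore run a second copy of (5), with outputs $D'_{i,t},x'_{i,t}$, using
$$W'_t=K_t-R_tP_{\sigma(t)}X.\tag{6}$$
The *corrected estimator* is
$$\tilde\theta_{i,t}=\begin{cases}(D'_{i,t})^{-1}x'_{i,t},&\text{if }\operatorname{sym}D'_{i,t}\succeq\frac1{3\kappa}\operatorname{sym}D_{i,t}\succ0,\\ \hat\theta_{i,t},&\text{otherwise.}\end{cases}\tag{7}$$
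The test guards against an unlucky sample. A message contains at most $2(L^2+L+ML+1)$ scalars, including the origin and position of the relayed matrix.

## 4. ANALYSIS

We begin with unbiasedness. For a weight $W=P_tWP_t$, define
$$\theta_t(W)=\big((W\mathbf H_t)^\top\mathbf H_t\big)^{-1}(W\mathbf H_t)^\top\mathbf y_t.$$
By (1), this is unbiased when $W$ is nonrandom and the inverse exists.

Fix a node $i$ and put $\Lambda_k=N\sum_jQ^k_{i,j}J_j$, so that $\sum_k\|\Lambda_k-I\|\le\mu$. Unrolling (5) gives $ND_{i,t}=(\overline W_t\mathbf H_t)^\top\mathbf H_t$ and $Nx_{i,t}=(\overline W_t\mathbf H_t)^\top\mathbf y_t$, where
$$\overline W_t=W_t+\sum_{k=0}^{t-1}(\Lambda_k-I)(W_{t-k}-W_{t-k-1})=\sum_{k\ge0}(\Lambda_k-\Lambda_{k-1})W_{t-k}\tag{8}$$
and $\Lambda_{-1}=0$. The two branches of (7) are thus $\theta_t(\overline W'_t)$ and $\theta_t(\overline K_t)$. The choice between them does not involve the noise. Hence (7) is unbiased given $X$ whenever $D_{i,t}$ is invertible.

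Let $S_t=\mathbf H_t^\top\mathbf H_t$ and $\lambda_t=\lambda_{\min}(S_t)$. We call the observation matrices *admissible* if

1. $S_{t_0}$ is invertible for some $t_0$, and
2. the leverage $\gamma_t=\max_{s\le t}\|H_sS_t^{-1/2}\|^2$ tends to zero.

Admissibility implies $\lambda_t\to\infty$, because $S_{t_0}\preceq t_0\gamma_tS_t$. For bounded $H_t$ the converse holds, since $\gamma_t\le\sup_s\|H_s\|^2/\lambda_t$.

Divergence of $\lambda_t$ is necessary for any consistent estimator. Without it, compactness gives a unit vector $v$ with $\sup_tv^\top S_tv<\infty$. Since $F_t\preceq S_t$, the Kullback-Leibler divergence $v^\top F_tv/2$ between the laws under $\theta$ and $\theta+v$ then stays bounded.

**Theorem 1.** *Assume (2) and (3), and let the observation matrices be admissible. Then the following hold at every node $i$.*

*(a) With probability one, $\tilde\theta_{i,t}$, $\hat\theta_{i,t}$ and $\tilde\theta_t$ all converge to $\theta$.*

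*(b) The corrected estimator is efficient. More precisely, there are $\epsilon_t\to0$ such that, for all large $t$, it is unbiased and*
$$\operatorname{Cov}(\tilde\theta_{i,t})-F_t^{-1}=\operatorname{Cov}(\tilde\theta_{i,t}-\tilde\theta_t)\preceq\epsilon_tF_t^{-1}.\tag{9}$$

*Probabilities and covariances are over both the noise and the sampling.*

The almost sure statement in [4] is deduced from boundedness of the Gaussian noise sequence, an event of probability zero. Part (a) supplies a proof for that case as well.

We need five lemmas. For $t\ge t_0$, let $U_t=\mathbf H_tS_t^{-1/2}$, which has orthonormal columns. For a unit vector $h$ in its range and any set $\mathcal I$ of at most $r$ slots,
$$\sum_{s\in\mathcal I}\|h_s\|^2\le\min(1,r\gamma_t).\tag{10}$$

**Lemma 1.** *Let $\Gamma_t=(I-P_t)KP_t$. Then $\Gamma_t^\top\Gamma_t\preceq R_t$, $\|R_t\|\le1-1/\kappa$, and $\|R_tv\|^2\le\kappa\|\Gamma_tv\|^2$ for all $v$.*

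*Proof:* The Schur complement formula gives $R_t=\Gamma_t^\top B^{-1}\Gamma_t$, where $B$ is the compression of $K$ to the range of $I-P_t$. The spectrum of $B^{-1}$ lies in $[1,\kappa]$, so $\Gamma_t^\top\Gamma_t\preceq R_t\preceq\kappa\Gamma_t^\top\Gamma_t$. The norm bound follows from $K_t\preceq P_t$ and $\Sigma_t^{-1}\succeq P_t/\kappa$. It implies $R_t^2\preceq R_t$, which gives the last claim. □

**Lemma 2.** *Let $W=P_tWP_t$ be nonrandom. Suppose that $A=U_t^\top WU_t$ satisfies $\operatorname{sym}A\succeq cI$ with $c>0$, and put $\eta=\|(W-\Sigma_t^{-1})U_t\|$. Then*
$$\operatorname{Cov}(\theta_t(W))-F_t^{-1}=\operatorname{Cov}(\theta_t(W)-\tilde\theta_t)\preceq\frac{\kappa\eta^2}{c^2}F_t^{-1}.$$
*Moreover, for every data vector, $\|\theta_t(W)-\tilde\theta_t\|\le\sqrt\kappa\,\eta\,\|\mathbf y_t\|/(c\sqrt{\lambda_t})$.*

*Proof:* The residual $r=\mathbf y_t-\mathbf H_t\tilde\theta_t$ satisfies $U_t^\top\Sigma_t^{-1}r=0$. Therefore
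$$\theta_t(W)-\tilde\theta_t=S_t^{-1/2}A^{-\top}\big((W-\Sigma_t^{-1})U_t\big)^\top r,\qquad\|A^{-1}\|\le1/c.$$
The residual is uncorrelated with $\tilde\theta_t$, and its covariance is $\Sigma_t-\mathbf H_tF_t^{-1}\mathbf H_t^\top\preceq\kappa I$. Together with $S_t^{-1}\preceq F_t^{-1}$, this proves the first claim. The second follows from $\|r\|^2/\kappa\le r^\top\Sigma_t^{-1}r\le\mathbf y_t^\top\Sigma_t^{-1}\mathbf y_t\le\|\mathbf y_t\|^2$. □

**Lemma 3.** *Both of the following tend to zero:*
$$\delta_t=\max_{s\le t}\|(K_s-K_{s-1})U_t\|,\qquad\phi_t=\max_{s\le t}\|(\Sigma_s^{-1}-\Sigma_{s-1}^{-1})U_t\|.$$

*Proof:* Let $h$ be a unit vector in the range of $U_t$. For a matrix sequence $c=(c_k)_{k\ge0}$, write $|c|^2=\sum_k\|c_k\|_F^2$. By Cauchy-Schwarz and (10),
$$\Big\|\sum_{k\ge0}c_kh_{s-k}\Big\|\le|c|\sqrt{r\gamma_t}+\Big(\sum_{k\ge r}\|c_k\|_F^2\Big)^{1/2}.\tag{11}$$
Let $t\to\infty$ and then $r\to\infty$. The left side tends to zero uniformly in $s$, in $h$, and in $c$ from any relatively compact subset of $\ell^2$.

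From $K_s-K_{s-1}=(P_s-P_{s-1})KP_s+P_{s-1}K(P_s-P_{s-1})$ we get
$$\|(K_s-K_{s-1})h\|\le\Big\|\sum_{k\ge0}K(k)h_{s-k}\Big\|+\sqrt{\gamma_t}.\tag{12}$$
Hence $\delta_t\to0$.

Next, write the error of the best linear prediction of $w_s$ from $w_1,\dots,w_{s-1}$ as $V_s\mathbf w_s=\sum_{k<s}c^{(s)}_kw_{s-k}$, with $c^{(s)}_0=I$. Its covariance satisfies $\Omega_s\succeq V_sV_s^\top\succeq I$. Block inversion gives $\Sigma_s^{-1}-\Sigma_{s-1}^{-1}=V_s^\top\Omega_s^{-1}V_s$, and so $\|(\Sigma_s^{-1}-\Sigma_{s-1}^{-1})h\|\le\|V_sh\|$.

By stationarity, $\sum_kc_k^{(s)}w_{-k}$ is the error of projecting $w_0$ onto an increasing sequence of subspaces. It therefore converges in mean square. Since (3) gives $|c|^2\le\mathrm E\|\sum_kc_kw_{-k}\|^2$, the sequences $c^{(s)}$ converge in $\ell^2$. They form a relatively compact set, and (11) yields $\phi_t\to0$. □

The next lemma shows why sampling works. The sampling errors are independent, so they cannot add coherently in the boundary term.

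**Lemma 4.** *Let $\mathcal E_s=W'_s-\Sigma_s^{-1}$ and $\psi_t=\sum_{k\ge1}\min(1,k\gamma_t)\|K(k)\|^2$. For all $s\le t$,*
$$\big(\mathrm E\|\mathcal E_sU_t\|^2\big)^{1/2}\le\zeta_t:=\sqrt{2p\gamma_t}+\sqrt{2\kappa pL\psi_t},$$
*and $\zeta_t\to0$.*

*Proof:* We have $\mathcal E_s=R_s(P_s-P_{\sigma(s)})+R_sP_{\sigma(s)}(I-X)$. The first term involves fewer than $2p$ slots, so it contributes at most $\sqrt{2p\gamma_t}$.

For the second term, let $h$ be a column of $U_t$, and let $h^{j,u}$ be its part at node $j$ and slot $u$. The vector $\Gamma_sP_{\sigma(s)}Xh$ has mean $\Gamma_sP_{\sigma(s)}h$. It is a sum of independent vectors $p\Gamma_sh^{j,u}$, one for each node and block, with $u$ uniform in the block. Bounding each variance by the second moment gives
$$\begin{aligned}
\mathrm E\|\Gamma_sP_{\sigma(s)}(I-X)h\|^2&\le p\sum_{j}\sum_{u=1}^s\|\Gamma_sh^{j,u}\|^2\\
&\le p\sum_{u=1}^s\|h_u\|^2\Big(\sum_{k\ge u}\|K(k)\|^2+\sum_{k>s-u}\|K(k)\|^2\Big)\le2p\psi_t.
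\end{aligned}$$
In the last step, a given $k$ occurs in each inner sum for at most $k$ values of $u$, so (10) applies. Now use Lemma 1 and sum over the $L$ columns. Finally, $\psi_t\to0$ by dominated convergence. □

Since $\lambda_t$ may diverge arbitrarily slowly, we obtain almost sure convergence by a covering argument. For a uniformly bounded family of operators $T=(T_t)$, let $\mathcal C_T(\epsilon)$ be the supremum over $\|v\|\le1$ of the logarithm of the least number of $\epsilon$-balls covering $\{T_tv\}_t$. Call $T$ *tame* if, for some $C$ and $m$, we have $\mathcal C_T(\epsilon)\le C\log^m(1/\epsilon)$ for all $\epsilon\le1/2$.

**Lemma 5.** *(a) For each fixed $X$, the families $\Sigma_t^{-1}$, $\overline K_t$ and $\overline W'_t$ are tame.*

*(b) Let $W_t=P_tW_tP_t$ be a nonrandom tame family. If $\operatorname{sym}(U_t^\top W_tU_t)\succeq cI$ with a fixed $c>0$ on an infinite set of times, then $\theta_t(W_t)\to\theta$ almost surely along that set.*

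*Proof:* We first record some closure rules. Constant families are tame, and restricting or reindexing a family preserves tameness. A monotone family of orthogonal projections satisfies
$$\|T_tv-T_sv\|^2=\big|\|T_tv\|^2-\|T_sv\|^2\big|.$$
Hence $1+\epsilon^{-2}$ balls suffice, and the family is tame.

Linear combinations of tame families are tame, since the centers of the covers can be added. For families of contractions,
$$\mathcal C_{T^{(1)}\cdots T^{(k)}}(k\epsilon)\le\sum_{l=1}^k\mathcal C_{T^{(l)}}(\epsilon).$$
To see this, cover the orbit under the rightmost family with centers in the unit ball, cover the orbit of each center under the next family, and continue. After rescaling, products of tame families are therefore tame.

Let $T$ be tame and $q<1$. Then $(I-T_t)^{-1}=\sum_kT_t^k$ is tame if $\|T_t\|\le q$, and $\sum_kC_kT_{t-k}$ is tame if $\|C_k\|=O(q^k)$. In both series, the terms beyond some $k_0=O(\log(1/\epsilon))$ contribute at most $\epsilon/2$. The remaining terms require $O(k_0^2)$ of the covering steps above, each at a radius of order $\epsilon/k_0^2$. The resulting bound is again polynomial in $\log(1/\epsilon)$.

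These rules show that $P_t$, $P_{\sigma(t)}$, $K_t$ and $\Sigma_t$ are tame. So is
$$\Sigma_t^{-1}=\kappa^{-1}\big(I-(P_t-\Sigma_t/\kappa)\big)^{-1}P_t.$$
Since $\|X\|\le p$, part (a) follows from (6) and the last expression in (8).

For (b), let $\Pi_t=U_tU_t^\top$. The operator $P_t-\Pi_t$ projects onto the vectors $v$ supported on slots $1,\dots,t$ with $\sum_sH_s^\top v_s=0$. These subspaces increase with $t$, so $\Pi_t$ is tame.

Put $A_t=U_t^\top W_tU_t$, choose $C>\sup_t\|W_t\|$, and let $\alpha=c/C^2$. On the given set of times, $\|I-\alpha A_t\|^2\le1-c^2/C^2$. Hence
$$U_tA_t^{-1}U_t^\top=\alpha\big(I-(\Pi_t-\alpha\Pi_tW_t\Pi_t)\big)^{-1}\Pi_t$$
is tame.

Fix $e\in\mathbb R^L$ and let $z=\mathbf H_{t_0}S_{t_0}^{-1}e$. Then $U_t^\top z=S_t^{-1/2}e$ for $t\ge t_0$, so
$$e^\top(\theta_t(W_t)-\theta)=a_t^\top\mathbf w_t,\qquad a_t=W_tU_tA_t^{-1}U_t^\top z.$$
Thus $\{a_t\}$ is the orbit of one vector under a tame family, and $\|a_t\|\le C\|e\|/(c\sqrt{\lambda_t})\to0$. The Gaussian variables $a_t^\top\mathbf w_t$ have increment variances at most $\kappa\|a_t-a_s\|^2$. Dudley's inequality [19, Thm. 8.1.3] gives
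$$\mathrm E\sup_{t\ge\tau}|a_t^\top\mathbf w_t|\le C'\sqrt\kappa\int_0^{d_\tau}\sqrt{\log n(\epsilon)}\,d\epsilon,$$
where $C'$ is universal, $n(\epsilon)$ is the covering number of $\{0\}\cup\{a_t\}$, and $d_\tau=2\sup_{t\ge\tau}\|a_t\|$. By tameness, the right side tends to zero. The supremum decreases with $\tau$, so it tends to zero almost surely. □

*Proof of Theorem 1:* By Lemma 3, we may take $t$ so large that $\mu\delta_t\le1/(2\kappa)$. Let $A_t,\eta_t$ be the quantities of Lemma 2 for $\overline K_t$, and let $A'_t,\eta'_t$ be those for $\overline W'_t$. By (8), $\|(\overline K_t-K_t)U_t\|\le\mu\delta_t$. With Lemma 1, this gives
$$\frac1{2\kappa}I\preceq\operatorname{sym}A_t\preceq\frac32I,\qquad\eta_t\le\|R_tU_t\|+\mu\delta_t\le1.\tag{13}$$
Substitute $W'_s=\Sigma_s^{-1}+\mathcal E_s$ in (8). Minkowski's inequality and Lemmas 3 and 4 yield
$$\big(\mathrm E(\eta'_t)^2\big)^{1/2}\le\mu\phi_t+(1+2\mu)\zeta_t\to0.\tag{14}$$

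Now condition on $X$. The test in (7) is equivalent to $\operatorname{sym}A'_t\succeq\operatorname{sym}A_t/(3\kappa)$. If it passes, Lemma 2 applies to $\overline W'_t$ with $c=1/(6\kappa^2)$. The excess covariance is then at most $36\kappa^5(\eta'_t)^2F_t^{-1}$.

If the test fails, then $\eta'_t>1/(2\kappa)$. Indeed, we would otherwise have
$$\operatorname{sym}A'_t\succeq(\kappa^{-1}-\eta'_t)I\succeq\frac1{2\kappa}I\succeq\frac1{3\kappa}\operatorname{sym}A_t.$$
The basic estimator is used in this case. By Lemma 2 and (13), its excess covariance is at most $4\kappa^3F_t^{-1}\preceq16\kappa^5(\eta'_t)^2F_t^{-1}$.

Both branches are conditionally unbiased. Averaging over $X$ proves (9) with
$$\epsilon_t=36\kappa^5\big(\mu\phi_t+(1+2\mu)\zeta_t\big)^2.$$

For (a), apply Lemma 5 to $\Sigma_t^{-1}$ and to $\overline K_t$. For each fixed $X$, apply it also to $\overline W'_t$ on the times when the test passes, if there are infinitely many. Fubini's theorem completes the proof. □

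We next determine when the correction can be omitted. The noise is *strongly mixing* if $\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|\to0$ as $r\to\infty$. The supremum is over events $A$ determined by $(w_s)_{s\le-r}$ and $B$ determined by $(w_s)_{s>0}$.

**Theorem 2.** *Assume (2) and (3), and fix any node $i$.*

*(a) The basic estimator is efficient for all $L$ and all admissible observation matrices if and only if the noise is strongly mixing. Otherwise it is inefficient for some bounded admissible sequence with $L=1$.*

*(b) Suppose that the noise is strongly mixing, the matrices are admissible, and $\liminf\lambda_t/t>0$. Then $\hat\theta_{i,t}-\tilde\theta_t\to0$ for every data sequence with $\|\mathbf y_t\|^2=O(t)$.*

*(c) Suppose that $b=\sum_{k\ge1}\sqrt k\,\|K(k)\|<\infty$. Whenever $S_t$ is invertible and $2\kappa(2+b)\mu\sqrt{\gamma_t}\le1$,*
$$\operatorname{Cov}(\hat\theta_{i,t})\preceq\Big(1+4\kappa^3\big(2b\sqrt\kappa+(2+b)\mu\big)^2\gamma_t\Big)F_t^{-1}.$$

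For white noise, part (b) contains the main theorem of [4], with its rank condition read as a uniform lower bound on the smallest singular value of $H_t$.

*Proof:* For a bounded symmetric operator $T$, put $\varrho_T(r)=\|P_{>0}TP_{\le-r}\|$. A Gaussian process is strongly mixing if and only if the largest correlation between linear functionals of $(w_s)_{s\le-r}$ and of $(w_s)_{s>0}$ tends to zero [20]. By (3), that correlation lies between $\varrho_\Sigma(r)/\kappa$ and $\varrho_\Sigma(r)$.

The operator $P_{\le0}-P_{\le-r}$ has finite rank, and $P_{\le-r}\to0$ strongly. Hence $\varrho_T(r)\to0$ exactly when $P_{>0}TP_{\le0}$ is compact. This is equivalent to compactness of the commutator $[P_{>0},T]$. Since $[P_{>0},K]=-K[P_{>0},\Sigma]K$, the noise is strongly mixing if and only if $\varrho_K(r)\to0$.

Suppose first that this holds. Write $\Gamma_t=P_{>t}KP_t+P_{\le0}KP_t$, and in each term split off the $r$ slots nearest the corresponding end of the record. Stationarity and (10) give
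$$\|\Gamma_tU_t\|\le2\sqrt{r\gamma_t}+2\varrho_K(r).$$
Thus $\eta_t\le\sqrt\kappa\|\Gamma_tU_t\|+\mu\delta_t\to0$. Lemma 2 with $c=1/(2\kappa)$ proves efficiency and part (b).

For (c), the coefficient $K(k)$ carries at most $|k|$ slots out of $\{1,\dots,t\}$. By (10), $\|\Gamma_tU_t\|\le2b\sqrt{\gamma_t}$. Also, (12) gives $\delta_t\le(2+b)\sqrt{\gamma_t}$. The claim follows from (13) and Lemmas 1 and 2.

It remains to prove the converse in (a). Suppose that $\varrho_K(r)\ge4c>0$ for all $r$, and let $0<\epsilon\le c$. Choose $r$ with $\sum_{k>r}\|K(k)\|^2\le\epsilon^4$. There is a finitely supported unit vector $v$ on the slots $s\le-r$ with $\|P_{>0}Kv\|\ge3c$. Delete the slots where $\|v_s\|>\epsilon$. Their norms sum to at most $1/\epsilon$, so this changes $P_{>0}Kv$ by at most $\epsilon$. The remaining vector $g$ satisfies
$$\|g\|\le1,\qquad\max_s\|g_s\|\le\epsilon,\qquad\|P_{>0}Kg\|\ge2c.$$

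Take also a finitely supported unit vector $z$ with $\max_s\|z_s\|\le\epsilon$. Given $\tau'\ge0$, shift $g$ forward by $\tau$ slots and $z$ by $\lfloor\tau/2\rfloor$ slots. For large $\tau$, their supports are disjoint and lie in $(\tau',\tau]$. Using $Kz\in\ell^2$, and changing the sign of $z$ if needed, we obtain
$$\|\Gamma_\tau g\|\ge2c,\qquad\|\Gamma_\tau z\|\le\epsilon,\qquad z^\top\Sigma_\tau^{-1}g\ge0.\tag{15}$$

Start from $\tau_0=0$. At stage $m$, apply this construction with $\tau'=\tau_{m-1}$ and $\epsilon=c/\big(m(1+\|\mathbf H_{\tau'}\|)\big)$. Set $\tau_m=\tau$ and $H_s=(g_s+z_s)/\epsilon$ for $\tau'<s\le\tau$. Then $\|H_s\|\le1$ and $S_t\to\infty$, so the sequence is admissible.

Along $t=\tau_m$, put $u=\epsilon\mathbf H_t=g+z+o(1)$, $v_0=\Sigma_t^{-1}u$, and $v_1=\overline K_tu=K_tu+o(1)$. These vectors are bounded, and
$$F_t\operatorname{Var}(\hat\theta_{i,t})=\frac{(v_1^\top\Sigma v_1)(v_0^\top\Sigma v_0)}{(v_1^\top\Sigma v_0)^2}.$$
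If this ratio tended to one, then $v_1-\alpha_mv_0\to0$ for some scalars $\alpha_m$. That is,
$$R_tu=(\alpha_m-1)v_0+o(1).$$
By Lemma 1 and (15), $z^\top R_tu\to0$, whereas $z^\top v_0\ge1/\kappa-o(1)$. Thus $\alpha_m\to1$ and $R_tu\to0$. This contradicts $u^\top R_tu\ge\|\Gamma_tu\|^2\ge4c^2-o(1)$. □

Our last result removes (3), at the price of a delay. It uses a low-rank correction, in the spirit of [11], in place of sampling.

**Theorem 3.** *Assume (2), and let $f$ and $f^{-1}$ be integrable. Suppose that the nodes know $f$ and a spanning tree. There is a deterministic scheme, using at most $ML+L+1$ scalars per directed link and slot, with the following property. At time $t$, every node holds an unbiased estimate with covariance at most $(1+\epsilon_t)F_{s(t)}^{-1}$, provided $F_{s(t)}$ is invertible. Here $s(t)=t-o(t)$ and $\epsilon_t\to0$ do not depend on the observation matrices.*

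In particular, the scheme is efficient if $F_s^{-1/2}F_tF_s^{-1/2}\to I$ whenever $t\to\infty$ and $s/t\to1$.

*Proof:* Let $K_t$ be the block Toeplitz matrix of $f^{-1}$. Since $\left[\begin{smallmatrix}f&I\\I&f^{-1}\end{smallmatrix}\right]\succeq0$, we have $\left[\begin{smallmatrix}\Sigma_t&I\\I&K_t\end{smallmatrix}\right]\succeq0$. Hence $B_t=\Sigma_t^{1/2}K_t\Sigma_t^{1/2}\succeq I$.

We use the matrix Szegő theorem [21]. If $g\succ0$ and $\log\det g$ are integrable, then $t^{-1}$ times the log determinant of the $t$-block Toeplitz matrix of $g$ tends to $(2\pi)^{-1}\int\log\det g$. This applies to $f$ and to $f^{-1}$, because $|\log\det f|\le\operatorname{tr}f+\operatorname{tr}f^{-1}$. The two limits cancel, so $\Delta_t=\log\det B_t=o(t)$.

Put $\beta_t=\sqrt{(1+\Delta_t)/t}$. The number $r_t$ of eigenvalues of $B_t$ above $1+\beta_t$ is at most $\Delta_t/\log(1+\beta_t)=o(t)$. Lowering these eigenvalues to one yields a matrix $C_t$ with $r_t$ columns such that
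$$\Sigma_t^{-1}\preceq W_t:=K_t-C_tC_t^\top\preceq(1+\beta_t)\Sigma_t^{-1}.$$
Then $W_t\Sigma_tW_t\preceq(1+\beta_t)W_t$, and so
$$\operatorname{Cov}(\theta_t(W_t))\preceq(1+\beta_t)(\mathbf H_t^\top W_t\mathbf H_t)^{-1}\preceq(1+\beta_t)F_t^{-1}.$$

This estimate is determined by the sum
$$\sum_j[K_t\mathbf H_t,\ C_t]^\top J_j[\mathbf H_t,\ \mathbf y_t],$$
which has $L+r_t$ rows of length $L+1$. By (2), node $j$ can form its own term from its data and its neighbors' observation matrices. Summing the rows up the tree and returning them, one row per link and slot, takes at most $L+r_t+2N$ slots.

Start successive rounds at times $\tau_1=1$ and $\tau_{m+1}=\tau_m+L+r_{\tau_m}+2N$. Then $\tau_{m+1}/\tau_m\to1$. For $\tau_{m+1}\le t<\tau_{m+2}$, take $s(t)=\tau_m$ and $\epsilon_t=\beta_{\tau_m}$. □

## 5. EXAMPLES

We give three analytical examples with $M=L=1$. Let $K_0\succ0$ and a nonzero $K_1\succeq0$ be $N\times N$ matrices with the zero pattern of the graph. We rescale the noise where (3) requires it.

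First, let $f(\omega)=|1-ae^{\mathrm i\omega}|^{-2}K_0^{-1}$ with $|a|<1$. Let the $H_{i,t}$ be independent random signs, and condition on their values. The centralized estimator of [4] weights each slot by $K_0$. By the ergodic theorem, for almost every sequence of signs, its variance is asymptotic to $1/\big(t(1-a^2)\operatorname{tr}K_0\big)$, while $F_t\sim t(1+a^2)\operatorname{tr}K_0$. Ignoring the temporal correlation thus costs a factor $(1+a^2)/(1-a^2)$, about $9.5$ for $a=0.9$.

In this example the basic estimator needs only one past slot of data. Since $\gamma_t=1/t$, Theorem 2(c) reduces the factor to $1+O(1/t)$. This order cannot be improved in general. For $a=0$ and $K_0=I$, an unbiased estimator that misses a single current observation already has a factor of at least $Nt/(Nt-1)$.

Second, let $f(\omega)^{-1}$ equal $K_0+K_1$ for $|\omega|<\pi/2$ and $K_0$ elsewhere, as with interference confined to a band. Then $K(k)=K_1\sin(k\pi/2)/(\pi k)$ for $k\ne0$. Restrict $K$ to the input slots $-4m$, $r\le m<2r$, and the output slots $4l+1$, $0\le l<r$. Each resulting block is $K_1$ times a number of at least $1/(12\pi r)$. Hence $\varrho_K(r)\ge\|K_1\|/(12\pi)$, and the noise is not strongly mixing. The basic estimator is inefficient for some bounded admissible sequence, while the corrected estimator is efficient for every admissible sequence.

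Third, let $f(\omega)=|1-e^{\mathrm i\omega}|^{-2d}K_0^{-1}$ with $0<d<1/2$. This long-memory noise violates (3) and is covered by Theorem 3.

## 6. CONCLUSION

For known stationary Gaussian noise satisfying (2) and (3), messages of fixed size suffice for almost sure convergence and efficiency under vanishing leverage. With bounded observation matrices, every node attains the Cramér-Rao bound asymptotically whenever a fusion center could estimate consistently. The basic recursion has this property for all admissible matrices exactly under strong mixing, and the sampled correction covers the remaining noises.

In general, storage and computation grow with time, and the correction requires the whole spectral density. It remains open whether neighborhood spectra suffice without mixing, and whether Theorem 1 extends to long memory without the delay of Theorem 3.

## 7. REFERENCES

[1] L. Xiao, S. Boyd, and S. Lall, "A space-time diffusion scheme for peer-to-peer least-squares estimation," in *Proc. IPSN*, 2006.

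[2] P. Braca, S. Marano, and V. Matta, "Enforcing consensus while monitoring the environment in wireless sensor networks," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[3] S. Kar, J. M. F. Moura, and H. V. Poor, "Distributed linear parameter estimation: Asymptotically efficient adaptive strategies," arXiv:1109.4960, 2011.

[4] Z. Weng and P. M. Djurić, "Distributed estimation in the presence of correlated noises," in *Proc. EUSIPCO*, 2013.

[5] Z. Weng and P. M. Djurić, "Efficient estimation of linear parameters from correlated node measurements over networks," *IEEE Signal Processing Letters*, vol. 21, no. 11, pp. 1408–1412, 2014.

[6] S. Xie, Y. Zhang, and L. Guo, "Convergence of a distributed least squares," arXiv:1912.11686, 2019.

[7] D. Gan, S. Xie, Z. Liu, and X. Zhang, "Distributed adaptive estimation for stochastic large regression models," arXiv:2604.25468, 2026.

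[8] P. Whittle, "The analysis of multiple stationary time series," *Journal of the Royal Statistical Society B*, vol. 15, 1953.

[9] E. J. Hannan, *Multiple Time Series*, Wiley, 1970.

[10] S. Subba Rao and J. Yang, "Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain," *Annals of Statistics*, vol. 49, 2021.

[11] C. J. Geoga, "Fast machine-precision spectral likelihoods for stationary time series," arXiv:2404.16583, 2024.

[12] H. Helson and D. Sarason, "Past and future," *Mathematica Scandinavica*, vol. 21, 1967.

[13] T. W. Anderson and J. B. Taylor, "Strong consistency of least squares estimates in normal linear regression," *Annals of Statistics*, vol. 4, no. 4, pp. 788–790, 1976.

[14] G.-J. Chen, T. L. Lai, and C. Z. Wei, "Convergence systems and strong consistency of least squares estimates in regression models," *Journal of Multivariate Analysis*, vol. 11, 1981.

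[15] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[16] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[17] A. Wiesel and A. O. Hero, "Distributed covariance estimation in Gaussian graphical models," *IEEE Transactions on Signal Processing*, vol. 60, no. 1, pp. 211–220, 2012.

[18] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *Journal of the American Statistical Association*, vol. 47, 1952.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes," *Theory of Probability and Its Applications*, vol. 5, 1960.

[21] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Mathematica*, vol. 98, 1957.
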